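# A Neumann interface optimal control problem with box constraints: error estimates of arbitrary order, uniform in the regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elliptic control problem in which a box-constrained control is the flux jump across an interface. The domain is a rectangle, the interface and the data are infinitely smooth, the source vanishes near the boundary, and the coefficient is constant on each side. The Tikhonov parameter $\alpha$ may take any value in $[0,1]$, and nothing is assumed about the active set. We prove that the optimal control can be approximated at every algebraic rate by piecewise polynomials on adapted partitions of the interface, with constants independent of $\alpha$. Given a linear solver of order $k$ on a uniform unfitted mesh and any $\eta>0$, we construct a method with $O(h^{-\eta})$ interface unknowns. Its errors are $O(h^k)$ for the state in $L^2$ and $O(h^{k/2-\eta})$ for the control in $L^1$, uniformly in $\alpha$. This requires a sufficiently small marking parameter, exact integration and exact solution of the finite-dimensional convex subproblems. We also obtain the regularization rates $\alpha^{2/3-\eta}$ for the state and $\alpha^{1/3-\eta}$ for the control, without a source or measure condition. An example shows that the exponents $2/3$ and $1/3$ cannot be raised.

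**AMS:** 49J20, 49M25, 49N60, 65N15, 65N30.

## 1 Introduction

When a flux is injected or withdrawn along the surface separating two materials, the control enters the state equation as a jump condition. Bounds on the control produce kinks at unknown points of the interface. As the regularization parameter $\alpha$ tends to zero, the kinks can merge into jumps. The limit can also contain singular arcs, on which the adjoint state vanishes and the projection formula no longer determines the control. Unregularized control problems may even switch infinitely often [1, 6].

For the state equation alone, meshes that ignore the interface are well understood. Examples are immersed finite elements [11], unfitted Nitsche methods [7], their high order versions [21], and enriched spaces [17].

Less is known for the control problem. Zhang, Ito and Li [23] use linear immersed elements and prove order $3/2$ for fixed $\alpha>0$, and they identify the nonsmooth optimality system as the obstacle to higher order. Their postprocessing estimate assumes that the elements on which the control is not in $H^2$ have total length $O(h)$. Linear unfitted elements for fixed $\alpha>0$ are also analyzed in [22]. Variational discretization [8] and postprocessing [14] give up to second order with linear elements; see [15] for Neumann boundary control. Wachsmuth and Wurst [20] prove exponential convergence for boundary control with $\alpha>0$, assuming finitely many switching points. The estimates of [2, 18] for small or vanishing $\alpha$ obtain control rates from a bound on the measure of the set where the adjoint state is small, which excludes singular arcs. The regularization rates of [19] combine such a bound with a source condition. Without these conditions, the usual energy argument gives $O(\alpha^{1/2})$ for the regularization error of the state and no rate for the control.

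In this paper we show that, for a smooth closed interface and smooth data, neither the constraints nor the size of $\alpha$ limits the order of convergence. The central result is a regularity theorem in the sense of nonlinear approximation [3]. It holds uniformly for $0\le\alpha\le1$, whatever the active set. It leads to a method that inherits the order of any linear unfitted solver, and to unconditional regularization rates.

The proof rescales the optimality system at small intervals of the interface. Every limit problem is shown to have only countably many points that are neither strictly inactive nor of high order contact with a bound. A covering argument then converts this qualitative fact into a uniform count of the intervals that need refinement. The scheme of compactness and covering follows Federer's treatment of singular sets [5]. Lemma 4.7 uses De Giorgi's iteration, and the monotone quantity in Lemma 4.6 is classical for fourth order equations [10]. The use of layer potentials together with a Cartesian solver goes back to Mayo [12].

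Section 2 describes the model and its optimality system. Section 3 defines the method. The main theorems are stated and proved in Section 4. Section 5 contains the sharpness example, and Section 6 concludes.

## 2 Model problem

### 2.1 Constraint equation

Let a Jordan curve $\Gamma\subset\Omega\subset\mathbb R^2$ enclose $\Omega^-$, and let $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The normal $\mathbf n$ points into $\Omega^+$, and $[v]=v^--v^+$. The state equation is
$$-\nabla\cdot(\beta\nabla y)=f\ \text{ in }\Omega\setminus\Gamma,\qquad [y]=0,\quad[\beta\partial_{\mathbf n}y]=u\ \text{ on }\Gamma,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$

**Assumption (H).** $\Omega$ is a rectangle, $\Gamma$ is of class $C^\infty$, and $\beta=\beta^\pm>0$ is constant in $\Omega^\pm$. Moreover $f\in C_c^\infty(\Omega)$, the target $y_d$ belongs to $C^\infty(\overline\Omega)$, and the bounds $u_a<u_b$ are constants.

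We assume (H) throughout. After scaling, $|\Gamma|=1$ and $\beta^++\beta^-=1$. This changes $\alpha$ by a fixed factor, which is harmless because the proofs apply to any bounded range of $\alpha$. We identify $\Gamma$ with $\mathbb R/\mathbb Z$ by arclength. We write $\|\cdot\|_s$ for the $H^s$ norm on a circle and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing there. **The constants $c$ and $C$ never depend on $\alpha$ or $h$.**

Write the solution of (2.1) as $y=Su+y_f$, where $y_f$ corresponds to $u=0$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $\Gamma$, and put
$$S_0z=2\chi\,\mathcal Vz,\qquad \mathcal Vz(\mathbf x)=-\frac1{2\pi}\int_\Gamma\log|\mathbf x-\mathbf x'|\,z(\mathbf x')\,d\Gamma,\qquad S_1=S-S_0 .$$
Let $\widetilde C^\infty$ be the space of continuous functions on $\overline\Omega$ that are smooth on both $\overline{\Omega^+}$ and $\overline{\Omega^-}$.

**Lemma 2.1.** *For every real $s$, $S_1$ maps $H^s(\Gamma)$ continuously into $\widetilde C^\infty$. The kernel of $K=S^*S$ is smooth off the diagonal, and near the diagonal it equals*
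$$\kappa(x,x')=\frac1{2\pi}A(x,x')(x-x')^2\log|x-x'|+B(x,x'), \tag{2.2}$$
*with $A,B$ smooth and symmetric and $A(x,x)=1$. In particular,*
$$|\partial_x^j\kappa(x,x')|\le C_j\operatorname{dist}(x,x')^{2-j}\quad(j\ge3),\qquad c\|z\|_{-3/2}\le\|Sz\|_{L^2(\Omega)}\le C\|z\|_{-3/2}. \tag{2.3}$$

*Proof.* The normal derivatives of $\mathcal Vz$ from $\Omega^\mp$ are $\pm z/2+Dz$, where $D$ has a smooth kernel because $\Gamma$ is a smooth plane curve [9]. Hence $S_1z$ solves (2.1) with a source supported in $\operatorname{supp}\nabla\chi$ and with flux jump $2(\beta^+-\beta^-)Dz$. Both depend continuously, in $C^\infty$, on $z\in H^s(\Gamma)$. Solutions of (2.1) with smooth data are smooth up to $\Gamma$ from each side [13, Ch. 4]. Odd reflection gives smoothness up to $\partial\Omega$. This proves the first assertion, and also $y_f\in\widetilde C^\infty$.

The same regularity shows that $S^*$ and $S_0^*$ map $\widetilde C^\infty$ into $C^\infty(\Gamma)$. Thus $K-S_0^*S_0=S^*S_1+S_1^*S_0$ has a smooth kernel. The kernel of $S_0^*S_0$ is the restriction to $\Gamma\times\Gamma$ of
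$$\pi^{-2}\int\chi^2(\mathbf z)\log|\mathbf x-\mathbf z|\,\log|\mathbf x'-\mathbf z|\,d\mathbf z .$$
Near $\Gamma\times\Gamma$, its difference from $(2\pi)^{-1}|\mathbf x-\mathbf x'|^2\log|\mathbf x-\mathbf x'|$ has constant Laplacian in each variable and is therefore smooth. This gives (2.2).

By (2.2), $K$ is a pseudodifferential operator with principal symbol $|\xi|^{-3}$. It is nonnegative and injective, so the norm equivalence follows from Gårding's inequality and compactness. ∎

### 2.2 Cost functional

**Problem (P).** For $0\le\alpha\le1$, minimize
$$\frac12\|Su+y_f-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2$$
over $U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$.

The set $U_{ad}$ is weakly compact and $S$ is injective. Hence there is a unique solution, also for $\alpha=0$. From now on $u$ and $y$ denote the optimal control and state. We write $u_\alpha,y_\alpha$ when the parameter matters.

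### 2.3 Optimality system

The trace of the adjoint state is $p=S^*(y-y_d)=Ku+g$, where $g=S^*(y_f-y_d)\in C^\infty(\Gamma)$. With $w=p+\alpha u$, optimality means
$$\langle w,z-u\rangle\ge0\qquad\forall z\in U_{ad}. \tag{2.4}$$
Equivalently, $u=u_a$ where $w>0$ and $u=u_b$ where $w<0$. The distances to the bounds, $v_+=u-u_a$ and $v_-=u_b-u$, satisfy
$$\pm w=(\alpha+K)v_\pm+g_\pm, \tag{2.5}$$
where $g_\pm$ are bounded in $C^\infty(\Gamma)$ uniformly in $\alpha$.

**Lemma 2.2.** *Let $\mathcal K$ range over a bounded set of symmetric pseudodifferential operators of order $-3$ on a fixed circle, with principal symbol $|\xi|^{-3}$ and $\langle\mathcal Kz,z\rangle\ge c\|z\|_{-3/2}^2$. Then the operators $\Lambda=(\sigma+\mathcal K)^{-1}$, $0\le\sigma\le1$, form a bounded set of operators of order $3$. In particular, uniformly,*
$$\|\Lambda z\|_{s-3}\le C_s\|z\|_s,\qquad|\partial_x^j\Lambda(x,x')|\le C_j\operatorname{dist}(x,x')^{-4-j}. \tag{2.6}$$

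*Proof.* The operators $\mathcal K^{-1}$ are bounded in order $3$. Let $\lambda$ be their symbol. For large $|\xi|$, uniformly in $\sigma$,
$$|\partial_x^i\partial_\xi^j(1+\sigma\lambda)|\le C_{ij}|1+\sigma\lambda|\,|\xi|^{-j},\qquad|1+\sigma\lambda|\ge1 .$$
The parametrix construction for such symbols [16, §5] gives an operator $Q$, bounded in order $0$, that inverts $1+\sigma\mathcal K^{-1}$ up to uniformly smoothing remainders $R$ on the right and $R'$ on the left. The exact inverse $T$ has $L^2$ norm at most one and satisfies $T=Q-QR+R'TR$. Thus $T$ is bounded in order $0$, and $\Lambda=\mathcal K^{-1}T$. ∎

## 3 Numerical approximation

### 3.1 The unfitted finite element method

Let $\mathcal T_h$ be a uniform triangulation of $\Omega$. Only $S_1z$ and $y_f$ are approximated on this mesh. Given linear approximations $S_{1,h}z$ and $y_{f,h}$, put $S_h=S_0+S_{1,h}$. We say that the solver has *order $k$* if
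$$\|(S-S_h)z\|_{L^2(\Omega)}\le Ch^k\|z\|_{-3/2},\qquad\|y_f-y_{f,h}\|_{L^2(\Omega)}\le Ch^k. \tag{3.1}$$
By Lemma 2.1, this holds for every linear method whose $L^2$ error is $O(h^k)$ uniformly over solutions bounded in $\widetilde C^\infty$.

**Lemma 3.1.** *Solvers of every order $k\ge1$ exist on $\mathcal T_h$.*

*Proof.* Let $\varphi$ be a smooth level set function, negative exactly in $\Omega^-$, with $\nabla\varphi\ne0$ on $\Gamma$. Use the Galerkin method in the conforming space of functions $v_1+\min(\varphi,0)v_2$, where $v_1,v_2$ are Lagrange elements of degree $k$ and $v_1|_{\partial\Omega}=0$. Every $Y\in\widetilde C^\infty$ can be written as $Y_1+\min(\varphi,0)Y_2$ with smooth $Y_1,Y_2$ depending continuously on $Y$. Indeed, take for $Y_1$ an extension of $Y|_{\Omega^+}$, and divide $Y-Y_1$ by $\varphi$ in $\Omega^-$. Interpolation of $Y_1,Y_2$ and Céa's lemma give the error $O(h^k)$, even in $H^1$. ∎

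### 3.2 Discretization of the optimal control problem

Given a partition of $\Gamma$ and a degree, let $X$ be the corresponding space of discontinuous piecewise polynomials. Let $\Pi$ be the $L^2$ projection onto $X$. We use a variational discretization [8].

**Problem (P$_h$).** Minimize over $z\in U_{ad}$
$$\frac12\|S_h\Pi z+y_{f,h}-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|z\|_{L^2(\Gamma)}^2 .$$

Let $u_h$ be any minimizer, and put $y_h=S_h\Pi u_h+y_{f,h}$ and $p_h=\Pi S_h^*(y_h-y_d)$. Then
$$\langle p_h+\alpha u_h,z-u_h\rangle\ge0\qquad\forall z\in U_{ad}. \tag{3.2}$$

**Remark 1.** Problem (P$_h$) reduces to a problem in $X$. Put $K_X=\Pi S_h^*S_h|_X$ and $g_X=\Pi S_h^*(y_{f,h}-y_d)$. For small $h$, $K_X$ is positive definite by (2.3) and (3.1). By (3.2), $p_h$ is the minimizer over $q\in X$ of
$$\tfrac12\langle K_X^{-1}(q-g_X),q-g_X\rangle+\int_\Gamma\max_{u_a\le s\le u_b}\big(-qs-\tfrac\alpha2s^2\big)\,dx,$$
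and $\Pi u_h=K_X^{-1}(p_h-g_X)$. Setting up this problem takes $\dim X+1$ linear solves on $\mathcal T_h$. We assume that it is solved exactly and that all integrals are exact.

### 3.3 Choice of the interface partition

Fix an integer $m\ge4$ and a number $\delta$ such that $1/\delta\ge16$ is an integer. A *cell* is $\Gamma$ itself or a closed dyadic arc. For a cell $I$ with length $r$ and midpoint $x_I$, and for $U\in L^2(\Gamma)$, define
$$\omega_I(x)=\Big(1+\frac{\sin^2\pi(x-x_I)}{\pi^2r^2}\Big)^{-m/2},$$
$$\mu_+(I;U)=r^m+\int_\Gamma(U-u_a)\,\omega_I\,dx,\qquad\mu_-(I;U)=r^m+\int_\Gamma(u_b-U)\,\omega_I\,dx,$$
$$\mu=\min(\mu_+,\mu_-),\qquad E(I;U)=r\,\mu(I;U).$$
We omit $U$ when $U=u$. Directly from the definitions,
$$\mu(I)\le Cr,\qquad\mu(I')\le C\mu(I)\quad\text{for }I'\subset I. \tag{3.3}$$

Choose $0\le\phi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\phi(\cdot-i)=1$. For $r\le\delta$, form the averages
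$$\overline U_i=\frac1{\delta r}\int_\Gamma U(x)\,\phi\Big(\frac{x-x_I}{\delta r}-i\Big)dx,\qquad|i|\le4/\delta .$$
For $\lambda\in\{1,2,3\}$, call $I$ *$\lambda$-regular for $U$* if $r\le\delta$ and
$$r^2\min(\overline U_0-u_a,\ u_b-\overline U_0)\ge\frac{E(I;U)}{4\lambda},\qquad r^2\max_i|\overline U_i-\overline U_0|\le\lambda\delta E(I;U). \tag{3.4}$$
Thus $U$ is nearly constant on average near $I$, compared with its distance from the bounds.

The space $X(U,\varepsilon,\vartheta)$ is built as follows. Starting from $\Gamma$, bisect each cell unless $E(I;U)\le\varepsilon$ or $I$ is 2-regular for $U$. Call the resulting cells *leaves*. Divide every leaf into $M$ equal *elements*, where $M$ is the power of two in $[\vartheta^{-3},2\vartheta^{-3})$. Use polynomials of degree $2m$ on each element.

**Algorithm 1.**

1. Set $\vartheta=h^{k/m}$ and $U_0=0$.
2. For $j=0,\dots,m-1$, solve (P$_h$) with $X=X(U_j,\vartheta^{j-1},\vartheta)$, and set $U_{j+1}=\Pi u_h$.
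3. Return $u_h$, $\Pi u_h$, $y_h$ and $p_h$ from the last step.

## 4 A Priori Error Estimates

The main results are the following three theorems.

**Theorem 4.1.** *Assume (H) and (3.1). Let $m\ge4$ and $\eta=6k/m$. For every sufficiently small $\delta$ there are $h_0>0$ and $C$ such that, for all $h\le h_0$ and all $\alpha\in[0,1]$, the spaces in Algorithm 1 have dimension at most $Ch^{-\eta}$, and*
$$\|y-y_h\|_{L^2(\Omega)}+\|p-p_h\|_{L^\infty(\Gamma)}+\sqrt\alpha\,\|u-u_h\|_{L^2(\Gamma)}\le Ch^k, \tag{4.1}$$
$$\|u-\Pi u_h\|_{L^1(\Gamma)}\le Ch^{k/2-\eta}. \tag{4.2}$$
*The threshold for $\delta$ is independent of $\alpha$ and $h$.*

**Theorem 4.2.** *Assume (H). For every $s>0$ there are a degree $d$ and a constant $C$ with the following property. For all $\alpha\in[0,1]$ and $N\ge1$, there is a partition of $\Gamma$ into at most $N$ cells on which the projection of degree $d$ satisfies*
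$$\|u-\Pi u\|_{L^1(\Gamma)}+\|p-\Pi p\|_{L^\infty(\Gamma)}\le CN^{-s}.$$

**Theorem 4.3.** *Assume (H). For every $\eta>0$ and $0<\alpha\le1$,*
$$\|y_\alpha-y_0\|_{L^2(\Omega)}\le C_\eta\alpha^{2/3-\eta},\qquad\|u_\alpha-u_0\|_{L^1(\Gamma)}\le C_\eta\alpha^{1/3-\eta}.$$

The proofs need six lemmas, in which $m$ is fixed. We begin by rescaling the optimality system.

Let $I$ be a cell of length $r\le1/16$. Choose the sign for which $\mu(I)=\mu_\pm(I)$, put $a=\mu(I)/r$, and for $|t|\le5$ define
$$v(t)=\frac{v_\pm(x_I+rt)}a,\qquad W(t)=\frac{\pm w(x_I+rt)}{ar^3},\qquad b=\frac{u_b-u_a}a,\qquad\sigma=\frac\alpha{r^3}.$$
Extend $v$ by zero to the circle $\mathbb T=\mathbb R/20\mathbb Z$. Then
$$0\le v\le b,\qquad b\ge c,\qquad\int v\le C,\qquad W>0\Rightarrow v=0,\qquad W<0\Rightarrow v=b. \tag{4.3}$$

Let $K_0$ be the Fourier multiplier on $\mathbb T$ equal to $|\xi|^{-3}$ for $\xi\ne0$ and to $1$ at $\xi=0$. On $[-6,6]^2$, its kernel is $(2\pi)^{-1}(t-s)^2\log|t-s|$ plus a smooth function. Fix $\chi_*\in C_c^\infty(-6,6)$ equal to one on $[-5,5]$. Define $K_I$ by letting $K_I-K_0$ have the kernel
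$$(2\pi)^{-1}\chi_*(t)\chi_*(s)\big(A(x_I+rt,x_I+rs)-1\big)(t-s)^2\log|t-s| .$$
This difference is $O(r)$ as an operator of order $-3$. Lemma 2.2 therefore applies uniformly to $K_I$ when $r$ is small.

**Lemma 4.4.** *On $[-4,4]$,*
$$W=\sigma v+q,\qquad q=K_Iv+\psi,\qquad|\psi^{(j)}|\le C_j\quad(j\ge m+2). \tag{4.4}$$
*Moreover $v=0$ where $q>0$, and $v=\min(b,|q|/\sigma)$ where $q<0$, with $|q|/0=\infty$. If $\sigma>0$, then $v=\mathcal P_{[0,b]}(-q/\sigma)$, where $\mathcal P$ is the pointwise projection.*

*Proof.* Rescale (2.5). The part of the integral over $|x'-x_I|\le5r$ equals $K_Iv$ plus the integral of $v$ against a smooth kernel. By (2.2), the $t$-derivatives of order $j\ge3$ of that kernel are bounded uniformly in $r$. By (2.3), the $j$th derivative of the remaining part is at most
$$\frac{C_j}{ar}\int_{\operatorname{dist}(x',x_I)>5r}\Big(\frac{\operatorname{dist}(x',x_I)}r\Big)^{2-j}v_\pm\,dx'\le C_j\qquad(j\ge m+2).$$
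The function $g_\pm$ contributes at most $C_jr^{j-2}/\mu(I)\le C_j$. The last assertions restate (4.3). ∎

**Lemma 4.5.** *Consider any sequence of parameters $\alpha_n\in[0,1]$ and cells with $r_n\to0$. Along a subsequence, $v_n$ converges weakly to a measure $v\ge0$ on $[-5,5]$, $b_n\to b\in(0,\infty]$, and one of the following holds on $(-4,4)$.*

*(A) Outside a finite set, $v$ is locally equal to $0$ or to $b<\infty$.*

*(B) $v_n\to v$ uniformly, and $v=\mathcal P_{[0,b]}(-q)$, where $q=\gamma K_0v+\psi$ with $\gamma\ge0$ and $\psi$ smooth.*

*(C) $\sigma_n\to0$, $\psi_n\to\psi$ in $C^\infty$, and $q_n\to q=K_0v+\psi$ uniformly. Here $v=0$ on $\{q>0\}$ and $v=b$ on $\{q<0\}$. The latter set is empty if $b=\infty$.*

*Proof.* The first two limits exist by (4.3). The kernels of $K_{I_n}$ are equicontinuous and converge uniformly, so $K_{I_n}v_n\to K_0v$ uniformly. Put $L_n=\max_{[-4,4]}|\psi_n|$.

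Suppose $L_n/(1+\sigma_n)\to\infty$. By (4.4), a subsequence of $q_n/L_n$ converges uniformly to a nonzero polynomial. Away from its zeros, $|q_n|/\sigma_n\to\infty$. Lemma 4.4 and the mass bound in (4.3) then give (A).

Otherwise we may assume that $\psi_n/(1+\sigma_n)$ converges in $C^\infty$ and that $\sigma_n\to\sigma\in[0,\infty]$. If $\sigma>0$, then $q_n/\sigma_n$ converges uniformly, and (B) holds with $\gamma=1/\sigma$. If $\sigma=0$, Lemma 4.4 and the mass bound give (C). ∎

For such a limit, call $z\in(-4,4)$ *inactive* if $v$ is a continuous function near $z$ and $0<v(z)<b$. Call $z$ *flat* if $\int|s-z|^{-m}dv(s)<\infty$, or if $b<\infty$ and the same holds for $b-v$ on $[-5,5]$.

**Lemma 4.6.** *For every limit in Lemma 4.5, all but countably many points of $(-4,4)$ are inactive or flat.*

*Proof.* Case (A) is clear. In the other cases $q\in C^1$. For $b<\infty$, the two bounds are interchanged by $v\mapsto b-v$.

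*Step 1: an expansion.* For an integer $l\ge1$ and $s\ne0$, let $T_{l+2}(t;s)$ be the Taylor polynomial of degree $l+2$ at $t=0$ of $\frac12(t-s)^2\log|t-s|$. The third derivative of the remainder is $t^ls^{-l}/(t-s)$. Hence the remainder equals $s^{-l}t^{l+2}\Phi_l(s/t)$, where
$$\Phi_l(\xi)=\frac12\,\mathrm{p.v.}\int_0^1\frac{(1-x)^2x^l}{x-\xi}\,dx .$$
This function is bounded and tends to zero at infinity. Dominated convergence gives
$$\int|s-z|^{-l}dv(s)<\infty\quad\Longrightarrow\quad q(t)=P(t)+o(|t-z|^{l+2}),\quad\deg P\le l+2. \tag{4.5}$$
The coefficients of $P$ are obtained by differentiating under the integral. If $z$ is a nonisolated zero of $q$, then $P=0$.

*Step 2: case (B).* Points with $q\notin\{0,-b\}$ are inactive or flat. Isolated zeros of $q$ are countable. At a nonisolated zero $z$ we have $v\le|q|=O(|t-z|)$. By (4.5), $q=O(|t-z|^l)$ implies $q=o(|t-z|^{l+2})$. Thus $z$ is flat. The level $q=-b$ is treated in the same way.

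*Step 3: reduction of case (C).* Points with $q\ne0$ are flat. In the interior of $\{q=0\}$, $K_0v$ is smooth and hence so is $v$. A point there is inactive, flat, or an isolated zero of $v$ or $b-v$.

Call the components of $\{q\ne0\}$ *arcs*. They have countably many endpoints. It remains to consider points $z$ at which arcs accumulate. These are nonisolated zeros, so $q(z)=q'(z)=0$. Put
$$N_+(t)=\int\frac{dv(s)}{(t-s)^2},\qquad N_-(t)=\int_{-5}^5\frac{b-v(s)}{(t-s)^2}\,ds,$$
with $N_-=\infty$ if $b=\infty$.

*Step 4: $N_+(z)$ or $N_-(z)$ is finite.* Let $Z$ be the set of nonisolated zeros of $q$ at which $N_+<\infty$. Apply (4.5) with $l=2$. The third and fourth coefficients vanish, so there is a smooth function $G$, independent of $z$, with
$$\int\frac{dv(s)}{z-s}=G(z),\qquad-\int\frac{dv(s)}{(z-s)^2}=G'(z)\qquad(z\in Z).$$
Take distinct $z_1,\dots,z_m\in Z$ and form the divided difference in which each node is repeated twice. For the function $t\mapsto1/(t-s)$ it equals $-\prod_i(z_i-s)^{-2}$. Consequently
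$$\int\prod_{i=1}^m(z_i-s)^{-2}\,dv(s)\le\max|G^{(2m-1)}| .$$
By Fatou's lemma, every accumulation point of $Z$ is flat. The isolated points of $Z$ are countable. The same argument applies to $N_-$.

*Step 5: $N_+(z)=N_-(z)=\infty$.* On $\{q>0\}$ we have $q''''=-N_+/\pi+O(1)$, and on $\{q<0\}$ we have $q''''=N_-/\pi+O(1)$. The functions $N_\pm$ are lower semicontinuous. Hence there is an interval $O$ around $z$ such that
$$q\,q''''<0\quad\text{in }O\cap\{q\ne0\}.$$

If $b=\infty$, then $q\ge0$, so $q=q'=0$ at both ends of any arc $(t_1,t_2)\Subset O$. Hermite's formula gives $q(t)=q''''(\xi)(t-t_1)^2(t-t_2)^2/24<0$ on the arc. This contradiction shows that no such $z$ exists.

If $b<\infty$, then $v$ is bounded and $q\in C^2$. On an arc in $O$,
$$(q'q''-qq''')'=(q'')^2-qq''''>0 .$$
Since $v$ is constant on the arc, $q'''$ grows at most logarithmically at its ends, and so $qq'''\to0$ there. Thus $q'q''$ is strictly larger at the right end than at the left end.

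Suppose that $O$ contains two double zeros with no double zero between them. The zeros between them are simple and can accumulate only at these two points. Along this sequence of zeros the continuous function $q'q''$ would increase strictly from $0$ to $0$, which is impossible. The double zeros in $O$ therefore form an interval, and arcs can accumulate only at its ends. So the points of this last type are isolated from one another, and hence countable. ∎

**Lemma 4.7.** *There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and all $\alpha\in[0,1]$, we have $w=0$ on $(x_I-r,x_I+r)$ whenever $I$ is 3-regular for $u$.*

*Proof.* Otherwise there are counterexamples with $\delta_n\to0$, and hence $r_n\to0$. Apply Lemma 4.5. By (3.4), the mass bound and the partition of unity property of $\phi$, the limit $v$ equals a constant $\nu$ on $(-4,4)$, with
$$1/12\le\nu\le b-1/12 .$$
Case (A) is impossible. In case (B), uniform convergence gives $0<v_n<b_n$, and hence $W_n=0$, for large $n$. So we are in case (C). There $q=0$ on $(-4,4)$, and thus $W_n=\sigma_nv_n+q_n\to0$ in $L^1(-4,4)$.

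Take $n$ large and drop it from the notation. Put $\Lambda=(\sigma+K_I)^{-1}$ and $B_j=\{|t|\le1+2^{1-j}\}$. Choose cutoffs $0\le\chi_j\le1$ supported in $B_j$, equal to one on $B_{j+1}$, with $l$th derivatives $O(2^{jl})$. Define
$$\epsilon_j=\int_{B_j}|W|,\qquad z_j=\Lambda(\chi_jW),\qquad F_j=v-z_j .$$
Here $z_j\in L^2$. This is clear if $\sigma>0$, and for $\sigma=0$ it holds because $W$ is then locally in $H^3$.

By (4.4),
$$F_0=\Lambda\big((1-\chi_0)(\sigma+K_I)v-\chi_0\psi\big).$$
Thus $F_0$ is bounded in $C^1(B_2)$ by (2.6). As $n\to\infty$, $z_0\to0$ in distributions, so $F_0\to\nu$ uniformly on $B_2$. The kernel bound in (2.6) also gives
$$|F_{j+1}-F_j|=|\Lambda((\chi_j-\chi_{j+1})W)|\le C16^j\epsilon_j\quad\text{on }B_{j+3}.$$
Therefore $|F_j-\nu|\le1/30$ on $B_{j+2}$, as long as $\sum_{i<j}16^i\epsilon_i$ stays below a fixed small number. In that event, (4.3) implies $|W|\le-30\,Wz_j$ on $B_{j+2}$.

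Put $\zeta=\chi_{j+4}$ and $R=[\zeta,[\zeta,K_I]]$. Since $W=(\sigma+K_I)z_j$ on the support of $\zeta$,
$$\langle W,\zeta^2z_j\rangle=\langle(\sigma+K_I)\zeta z_j,\zeta z_j\rangle+\tfrac12\langle Rz_j,z_j\rangle .$$
The first term on the right is nonnegative, so $\epsilon_{j+5}\le15|\langle Rz_j,z_j\rangle|$. The symmetric operator $R$ has order $-5$, and $R(1-\chi_{j+2})=\zeta^2K_I(1-\chi_{j+2})$ is smoothing. Their norms between fixed Sobolev spaces grow at most polynomially in $2^j$. Hence
$$\epsilon_{j+5}\le C^{j+1}\big(\|\chi_{j+2}z_j\|_{-5/2}^2+\|z_j\|_{-15/4}^2\big).$$

Because $L^1\subset H^{-3/4}$, (2.6) and (4.3) give
$$\|z_j\|_{-15/4}\le C\epsilon_j,\qquad\|\chi_{j+2}z_j\|_{-3/4}\le C\|v-F_j\|_{L^1(B_{j+2})}\le C .$$
Interpolation yields $\|\chi_{j+2}z_j\|_{-5/2}\le C^{j+1}\epsilon_j^{7/12}$, and therefore
$$\epsilon_{j+5}\le C^{j+1}\epsilon_j^{7/6}.$$
Take $Q=\max(32,C^6)$. If $\epsilon_0$ is small enough, induction gives $\epsilon_j\le\epsilon_0Q^{4-j}$ for all $j$. This bound also keeps $\sum16^i\epsilon_i\le2Q^4\epsilon_0$ small, as required above. It follows that $W=0$ on $(-1,1)$ for large $n$, a contradiction. ∎

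From now on $\delta\le\delta_0$ is fixed. Let $\mathcal N$ be the set of cells that are not contained in any cell that is 1-regular for $u$.

**Lemma 4.8.** *Uniformly for $\alpha\in[0,1]$,*
$$\sum_{I\in\mathcal N}E(I)^{1/m}\le C. \tag{4.6}$$

*Proof.* We claim that there are $r_1>0$ and $n_0$, independent of $\alpha$, with the following property. Every cell $I$ of length $r\le r_1$ has a partition into cells $I'$ with lengths in $[2^{-n_0}r,r/2]$ such that
$$\sum_{I'\text{ not 1-regular}}E(I')^{1/m}\le\tfrac12E(I)^{1/m}. \tag{4.7}$$

If not, there are $\alpha_n$ and $I_n$, with $r_n\le1/n$, for which no partition of depth at most $n$ works. Apply Lemma 4.5. By symmetry, assume $\mu(I_n)=\mu_+(I_n)$. Let $J$ be a dyadic subinterval of $[-\frac12,\frac12]$ with length $\rho$ and midpoint $t_J$, and let $J_n\subset I_n$ be the corresponding cell. For $|t|>2$ we have $\omega_{J_n}\le C\rho^m\omega_{I_n}$. Hence
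$$\limsup_n\frac{\mu_+(J_n)}{\mu(I_n)}\le\int_{[-2,2]}\Big(1+\frac{(s-t_J)^2}{\rho^2}\Big)^{-m/2}dv(s)+C\rho^m. \tag{4.8}$$
If $b<\infty$, the same holds for $\mu_-$ and $b-v$, with $C$ depending on $b$.

To each $z\in[-\frac12,\frac12]$ we assign a dyadic length $\rho\le1/2$, and we select the one or two intervals $J$ of that length which contain $z$. By Lemma 4.6 there are three cases.

*Inactive points.* Put $\nu=\min(v(z),b-v(z))>0$. As first $n\to\infty$ and then $\rho\to0$, the rescaled averages in the test (3.4) for $J_n$ all tend to $v(z)$. In the same limit, $\mu(J_n)/(\rho\mu(I_n))$ lies between $c\nu$ and $\pi\nu/2$. The upper bound follows from (4.8) and $\int_{\mathbb R}(1+s^2)^{-m/2}ds\le\pi/2$. The lower bound follows by integrating over $J$ alone. Thus, for a sufficiently small $\rho$, the cell $J_n$ is 1-regular for all large $n$.

*Flat points.* Group them according to the least integer $l\ge1$ that bounds the integral in the definition of flatness. If $J$ contains a point of group $l$, then (4.8) gives
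$$\limsup_nE(J_n)/E(I_n)\le Cl\rho^{m+1}.$$
There are at most $1/\rho$ such intervals. The sum of the $1/m$th powers of these bounds is therefore at most $(Cl\rho)^{1/m}$. Use one length for the whole group, so small that this sum is at most $2^{-l-3}$.

*The remaining points.* Enumerate them as $z_1,z_2,\dots$. By (3.3), $E(J_n)/E(I_n)\le C\rho$. For $z_i$ choose $\rho$ with $2(C\rho)^{1/m}\le2^{-i-3}$.

Every point lies in the relative interior of the union of its selected intervals. So finitely many of them cover $[-\frac12,\frac12]$, and the maximal ones form a partition. For this partition, the left side of (4.7) divided by $E(I_n)^{1/m}$ has upper limit at most $1/4$. This contradiction proves the claim.

We may take $r_1$ dyadic. Let $\mathcal G_0$ consist of all cells of length $r_1$. Let $\mathcal G_{i+1}$ consist of the cells that are not 1-regular in the partitions of the members of $\mathcal G_i$. By (4.7), $\sum_{\mathcal G_i}E^{1/m}\le C2^{-i}$.

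A cell $I'\in\mathcal N$ of length at most $r_1$ lies in some $I\in\mathcal G_i$ with $i$ maximal. It is not contained in any member of the partition of $I$, so $|I'|>2^{-n_0}|I|$. For each $I$ there are at most $2^{n_0}$ such cells, and each has $E(I')\le CE(I)$. Summation gives (4.6). ∎

We shall use two inverse estimates. If $e$ is a polynomial of degree $2m$ on a cell $J$, testing with $e$ times a smooth bubble function gives
$$\|e\|_{L^1(J)}\le C|J|^{-1}\|e\|_{-3/2}. \tag{4.9}$$
If $e\in X$ and $I$ is a leaf of length $r$, then
$$\Big|\int_Ie\Big|\le CMr^{-1}\|e\|_{-3/2}. \tag{4.10}$$
To see this, test with a cutoff supported in $I$ that equals one except on the two end elements. Its $H^{3/2}$ norm is at most $CM/r$. On those two elements use (4.9).

**Lemma 4.9.** *There is $c_1>0$ with the following property. Let $0<\vartheta\le1/2$, $\vartheta^m\le\varepsilon\le\vartheta^{-1}$ and $\|U-u\|_{-3/2}\le c_1\varepsilon$. Then $X(U,\varepsilon,\vartheta)$ has at most $C\vartheta^{-4}$ elements, each of length at least $c\vartheta^3\min(1,\sqrt\varepsilon)$, and*
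$$\|u-\Pi u\|_{-3/2}+\|p-\Pi p\|_{L^\infty}\le C\vartheta^2\varepsilon,\qquad\|u-\Pi u\|_{L^1}\le C\vartheta^{-1}\sqrt\varepsilon. \tag{4.11}$$
*For every $z\in U_{ad}$,*
$$|\langle p-\Pi p,z-u\rangle|\le C\vartheta^2\varepsilon\big(\vartheta^2\varepsilon+\|\Pi(z-u)\|_{-3/2}\big). \tag{4.12}$$

*Proof.* By scaling, $r\omega_I$ and the weights defining $r^2\overline U_i$ are bounded in $H^{3/2}(\Gamma)$. Hence
$$|E(I;U)-E(I)|+r^2|\overline U_i-\overline u_i|\le Cc_1\varepsilon .$$
Choose $c_1$ small. Then a cell with $E(I;U)\le\varepsilon$ has $E(I)\le2\varepsilon$. A cell with $E(I;U)>\varepsilon$ has $E(I)\ge\varepsilon/2$, and for it
$$\text{1-regular for }u\ \Longrightarrow\ \text{2-regular for }U\ \Longrightarrow\ \text{3-regular for }u .$$
Every bisected cell therefore belongs to $\mathcal N$ and has $E(I)\ge\varepsilon/2$. By (4.6), there are at most $1+C\varepsilon^{-1/m}\le C\vartheta^{-1}$ leaves. Since $E(I)\le Cr^2$, their lengths are at least $c\min(1,\sqrt\varepsilon)$. This proves the assertions about the elements.

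*Leaves with $E(I;U)>\varepsilon$.* By Lemma 4.7, $w$ vanishes on the doubled cell. We have $u=(\alpha+K)^{-1}(w-g)$ and $|w|\le C$. Thus (2.6) gives $|u^{(j)}|\le C_jr^{-3-j}$ on $I$. Also $p=-\alpha u$ there. Since $r\ge c\vartheta^{m/2}$,
$$\|u-\Pi u\|_{L^\infty(I)}+\|p-\Pi p\|_{L^\infty(I)}\le Cr^{-3}M^{-2m-1}\le C\vartheta^{4m}\le C\vartheta^4\varepsilon^2 .$$
The total contribution of these leaves is within the bounds (4.11) and (4.12).

*Leaves with $E(I;U)\le\varepsilon$.* Choose the sign with $\mu(I)=\mu_\pm(I)$, and put $\ell=r/M$. Then $\int_Iv_\pm\le C\mu(I)\le C\min(r,\varepsilon/r)$. Since $\Pi$ preserves constants and is stable in $L^1$,
$$\|u-\Pi u\|_{L^1(I)}\le C\sqrt\varepsilon .$$
The fractional Bramble–Hilbert lemma [4] gives $\|\zeta-\Pi\zeta\|_{L^\infty(I)}\le C\ell\|\zeta\|_{3/2}$. By duality,
$$\|(u-\Pi u)1_I\|_{-3/2}\le C\ell\mu(I)\le C\varepsilon/M .$$

On an element $J\subset I$ we have
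$$\|(1-\Pi)\kappa(\cdot,x')\|_{L^\infty(J)}\le C\ell^2\big(1+\operatorname{dist}(x',J)/\ell\big)^{-m}\le C\ell^2\omega_I(x').$$
For $\operatorname{dist}(x',J)\ge\ell$ this follows from (2.3). For closer points, write $\log|x-x'|=\log(|x-x'|/\ell)+\log\ell$ in (2.2). The function $p\mp Kv_\pm$ is smooth and independent of $\alpha$, so its projection error is at most $C\ell^{2m+1}\le C\ell^2r^m$. Hence
$$\|p-\Pi p\|_{L^\infty(I)}\le C\ell^2\mu(I)\le Cr\varepsilon M^{-2}.$$

Finally, $z$ and $u$ lie on the same side of the chosen bound. By (4.10),
$$\|z-u\|_{L^1(I)}\le2\int_Iv_\pm+\Big|\int_I\Pi(z-u)\Big|\le\frac Cr\big(\varepsilon+M\|\Pi(z-u)\|_{-3/2}\big).$$
The product of the last two estimates bounds the contribution of $I$ to (4.12). Summing over at most $C\vartheta^{-1}$ leaves and using $M\ge\vartheta^{-3}$ proves (4.11) and (4.12). ∎

We can now prove the main theorems.

*Proof of Theorem 4.1.* Consider one step for which Lemma 4.9 applies, and put $e=\Pi(u_h-u)$. Add (2.4) with $z=u_h$ and (3.2) with $z=u$. This gives
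$$\alpha\|u_h-u\|_0^2\le\langle p-\Pi p,u_h-u\rangle+(y-y_d,(S-S_h)e)_\Omega-(y_h-y,S_he)_\Omega .$$
We have $y_h-y=S_he+\xi$, where
$$\xi=(S_h-S)\Pi u+S(\Pi u-u)+y_{f,h}-y_f .$$
By (3.1) and (4.11), $\|\xi\|_{L^2(\Omega)}\le C(h^k+\vartheta^2\varepsilon)$. For small $h$, $\|S_he\|_{L^2(\Omega)}$ is equivalent to $\|e\|_{-3/2}$. Using (3.1), (4.12) and Young's inequality, we obtain
$$\|e\|_{-3/2}+\|y-y_h\|_{L^2(\Omega)}+\sqrt\alpha\,\|u-u_h\|_0\le C(h^k+\vartheta^2\varepsilon). \tag{4.13}$$
By (4.11), $\|\Pi u_h-u\|_{-3/2}$ satisfies the same bound.

In Algorithm 1 we have $h^k=\vartheta^m$. We claim that $\|U_j-u\|_{-3/2}\le C\vartheta^j$. This is clear for $j=0$. If it holds for some $j\le m-1$, then Lemma 4.9 applies with $\varepsilon=\vartheta^{j-1}$ once $C\vartheta\le c_1$. Then (4.13) gives the claim for $j+1$. Every space has dimension at most $C\vartheta^{-4}\le Ch^{-\eta}$.

In the last step $\varepsilon=\vartheta^{m-2}$, so the right side of (4.13) is $Ch^k$. Furthermore,
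$$p-p_h=(p-\Pi p)+\Pi\big[S^*(y-y_h)+(S-S_h)^*(y_h-y_d)\big].$$
The bracket is $O(h^k)$ in $H^{3/2}(\Gamma)\subset L^\infty(\Gamma)$, and $\Pi$ is stable in $L^\infty$. This proves (4.1).

The final partition has at most $C\vartheta^{-4}$ elements, of length at least $c\vartheta^{m/2+2}$. By (4.9), $\|e\|_{L^1}\le C\vartheta^{m/2-6}$. By (4.11), $\|u-\Pi u\|_{L^1}\le C\vartheta^{m/2-2}$. This proves (4.2). ∎

*Proof of Theorem 4.2.* Apply Lemma 4.9 with $U=u$, $\varepsilon=\vartheta^m$ and $\vartheta=(C/N)^{1/4}$. Both errors are $O(N^{-(m/2-1)/4})$. Choose $m$ with $(m/2-1)/4\ge s$, and $d=2m$. The finitely many $N$ for which $\vartheta>1/2$ are covered by enlarging the constant. ∎

*Proof of Theorem 4.3.* Put $D=\|u_\alpha-u_0\|_{-3/2}$. We first show that
$$\|u_\alpha-u_0\|_{L^1}\le C_mD^{1/2-7/m}\qquad(m>14). \tag{4.14}$$
We may assume $0<D\le2^{-m}$. Apply Lemma 4.9 to each of the two controls, with $U$ equal to that control, $\varepsilon=D$ and $\vartheta=D^{1/m}$. Let $\Pi$ and $\Pi'$ be the two projections.

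The function $e=\Pi u_\alpha-\Pi'u_0$ satisfies $\|e\|_{-3/2}\le CD$. It is piecewise polynomial on the common refinement of two dyadic partitions. That refinement has at most $C\vartheta^{-4}$ cells, of length at least $c\vartheta^3\sqrt D$. By (4.9), $\|e\|_{L^1}\le C\vartheta^{-7}\sqrt D$. Together with (4.11), this proves (4.14).

Adding the optimality conditions for $\alpha$ and for $0$ gives
$$cD^2\le\|y_\alpha-y_0\|_{L^2(\Omega)}^2\le\alpha\langle u_\alpha,u_0-u_\alpha\rangle\le C\alpha\|u_\alpha-u_0\|_{L^1}. \tag{4.15}$$
Hence $D^{3/2+7/m}\le C_m\alpha$. Both assertions follow from (2.3) and (4.14) by taking $m$ large. ∎

## 5 An example

**Theorem 5.1.** *There are data satisfying (H) such that, for every $\eta>0$ and all sufficiently small $\alpha>0$,*
$$\|u_\alpha-u_0\|_{L^1(\Gamma)}\ge c_\eta\alpha^{1/3+\eta},\qquad\|y_\alpha-y_0\|_{L^2(\Omega)}\ge c_\eta\alpha^{2/3+\eta}.$$

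*Proof.* Take $\beta^\pm=1/2$, $f=0$, $u_a=-1$, $u_b=1$, and $u_0(x)=-\operatorname{sign}\sin2\pi x$. By (2.2), near $x=0$ the function $Ku_0$ is a smooth function plus $A_0(x)x^3\log(1/|x|)$, where $A_0$ is smooth and $A_0(0)=1/(3\pi)$. Near $x=1/2$ the same holds with the opposite sign.

Using a partition of unity, let $p_0$ equal these singular terms near the two jumps and have the sign of $\sin2\pi x$ everywhere. Then $g=p_0-Ku_0$ is smooth. Extend it to $\tilde g\in C_c^\infty(\Omega)$ and put $y_d=\Delta\tilde g/2$, so that $-S^*y_d=g$. By (2.4), $u_0$ is the optimal control for $\alpha=0$.

Let $L=\|u_\alpha-u_0\|_{L^1}$. It is positive because $u_\alpha$ is continuous, and it tends to zero by Theorem 4.3. There are points $x_-\in(-3L,0)$ and $x_+\in(0,3L)$ at which $|u_\alpha-u_0|\le1/2$. Since $u_\alpha=\mathcal P_{[-1,1]}(-p_\alpha/\alpha)$, it follows that
$$p_\alpha(x_+)-p_\alpha(x_-)\ge\alpha .$$
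For any small $\gamma>0$ we have $|p_0(x_\pm)|\le CL^{3-2\gamma}$. By (4.15), $\|p_\alpha-p_0\|_{3/2}\le C\sqrt{\alpha L}$. The embedding $H^{3/2}\subset C^{0,1-\gamma}$ now gives
$$\alpha\le CL^{3-2\gamma}+C\sqrt{\alpha L}\,L^{1-\gamma}.$$
Thus $\alpha\le CL^{3-2\gamma}$, which is the first bound. The second follows from (4.14) and (2.3). ∎

## 6 Conclusion

For a smooth closed interface and smooth data, the box-constrained Neumann interface control problem can be discretized to the order of any linear unfitted solver. The estimates are uniform for $0\le\alpha\le1$ and need no information about the active set. The bulk mesh remains uniform, and only a partition of the interface with $O(h^{-\eta})$ elements is adapted. The underlying regularity theorem also determines the worst-case regularization exponents, which are $2/3$ for the state in $L^2$ and $1/3$ for the control in $L^1$.

The constants and the threshold $\delta_0$ come from compactness and are not explicit. We have not analyzed quadrature or the cost of the convex subproblems, and we report no computations. Interfaces with corners or cusps and three-dimensional problems are not covered.
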